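# Failure of Optimally Conditioned Quasi-Newton Methods on Quadratics with Arbitrarily Accurate Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimally conditioned self-scaling updates minimize a strictly convex quadratic of $n$ variables in at most $n$ steps when line searches are exact. We show that arbitrarily small line search errors can destroy not only this property but convergence itself. For every $u>0$ there is a strictly convex quadratic of four variables on which the algorithms LCHANG and MDAV of Hu and Storey, with suitable step lengths of relative error at most $u$, converge to a point that is not the minimizer. For the least change rule with Broyden parameter restricted to $[0,\Phi]$, such failure is possible exactly when $\Phi>1$. We also show that, for each positive integer $a$ and all sufficiently large condition numbers $\kappa$, suitable errors below $\kappa^{-a}$ can delay every optimally conditioned self-scaling Broyden method for $2^{\Omega(\sqrt{n/a})}$ steps. All the results are worst case results in exact arithmetic.

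**Keywords.** Unconstrained optimization, quasi-Newton updates, optimal conditioning, self-scaling, global convergence, quadratic termination.

**AMS (MOS) subject classifications:** 65K10, 90C53.

## 1. Introduction

A quasi-Newton method for the problem

$$\min_{x\in\mathbb R^n} f(x)$$

moves from $x$ to $x^+$ along the direction $-Hg$, where $g=\nabla f(x)$ and $H$ is positive definite. With $\delta=x^+-x$ and $\gamma=g^+-g$, the self-scaling Broyden family replaces $H$ by

$$H^+=\xi\Big(H-\frac{H\gamma\gamma^TH}{\gamma^TH\gamma}+\phi\,\gamma^TH\gamma\,vv^T\Big)+\frac{\delta\delta^T}{\delta^T\gamma},\qquad v=\frac{\delta}{\delta^T\gamma}-\frac{H\gamma}{\gamma^TH\gamma}.\tag{1.1}$$

Write

$$b=\frac{\gamma^TH\gamma}{\delta^T\gamma},\qquad h=\frac{\delta^TH^{-1}\delta}{\delta^T\gamma},\qquad \tau=\sqrt{1-\frac1{bh}}\in[0,1).$$

An update is *optimally conditioned* if it minimizes the spectral condition number $K$ of $H^{-1/2}H^+H^{-1/2}$. Davidon (1975) studied this criterion for $\xi=1$, and Oren and Spedicato (1976) for $\phi\in[0,1]$. Without these restrictions the minimizers in (1.1) are given by

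$$\phi=\frac{h/\xi-1}{bh-1},\qquad h(1-\tau)\le\xi\le h(1+\tau).\tag{1.2}$$

Hu and Storey (1991) proved that these updates are optimal among all symmetric positive definite solutions of $H^+\gamma=\delta$, and that they give quadratic termination with exact line searches. Two of their seven algorithms had the lowest total counts in their tests. [LCHANG] uses (1.2) with the $\xi$ nearest to 1. [MDAV] does the same when $\min\{b,h\}\le0.1$, and uses Davidon's update otherwise.

Optimal conditioning is a property of one step, but its purpose is to make a whole run reliable. The basic question is therefore whether these methods converge when line searches are not exact.

For $\xi=1$, convergence on convex functions with Wolfe line searches was proved for BFGS by Powell (1976) and for fixed $\phi\in(0,1]$ by Byrd, Nocedal and Yuan (1987). Nocedal and Yuan (1993) treated $\phi=1$, $\xi=h$, and Al-Baali (1998) treated a class with restricted scaling factors. None of these results covers [LCHANG]. In the other direction, Dai (2002) and Mascarenhas (2004) made BFGS fail on nonconvex functions, and Liu et al. (2026) made DFP fail on a uniformly convex function. Their functions are necessarily not quadratic, because on a quadratic the BFGS and DFP matrices have bounded condition numbers (Fletcher, 1970).

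We show that the answer is negative already for the quadratic

$$f(x)=\tfrac12x^TGx,\qquad G=G^T>0.\tag{1.3}$$

The *line search error* of a step is $\rho=\delta^Tg^+/\delta^Tg$, so that on (1.3) the step is $1-\rho$ times the exact step. Since $f(x^+)-f(x)=\frac12(1+\rho)\delta^Tg$, the strong Wolfe conditions with constants $c_1<\frac12$ and $c_2$ hold whenever $|\rho|\le\min\{c_2,1-2c_1\}$.

Throughout, $0<u<1$. We say that a method *fails at accuracy $u$ in dimension $n$* if the following holds. For every $\varepsilon\in(0,1)$ there are a function (1.3), a point $x^{(0)}\ne0$ and errors $|\rho^{(k)}|\le u$ such that, with $H^{(0)}=I$, the iterates converge to a point $\bar x$ with

$$f(\bar x)\ge(1-\varepsilon)f(x^{(0)}).$$

Our main result, Theorem 4.1, shows that [LCHANG] and [MDAV] fail at every accuracy in every dimension $n\ge4$. The cause is the use of $\phi>1$. For least change rules with $\phi\in[0,\Phi]$, and for rules with constant $\phi$, the value 1 is the exact threshold (Corollaries 4.1 and 4.2). Restricting $\phi$ to $[0,1]$ restores convergence on (1.3), but Theorem 5.1 shows that no choice of $\xi$ in (1.2) makes quadratic termination stable.

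Repeating a cycle of steps on shrinking scales is a familiar device in the counterexamples cited above. The regrowth of a small error along a direction already searched is the mechanism that delays conjugate gradients in finite precision (Greenbaum, 1989). Here we combine these ideas with a limiting form of the update in which all the eigenvalues are widely separated.

## 2. Preliminary Results

The methods and the numbers $b,h,\rho$ are invariant under linear changes of variables. We may therefore take $G=I$, so that $g=x$, and let $H^{(0)}$ be arbitrary.

It is convenient to remove the accumulated scaling by putting

$$\beta^{(-1)}=1,\qquad \beta^{(k)}=\xi^{(0)}\cdots\xi^{(k)},\qquad B^{(k)}=\beta^{(k-1)}\big(H^{(k)}\big)^{-1}.$$

We call $(B,g)$ the *state*, and define

$$s=\frac{B^{-1}g}{\|B^{-1}g\|},\qquad \sigma=s^Tg,\qquad \bar g=g-\sigma s,\qquad m=g^TB^{-1}g,\qquad \hat h=s^TBs=\frac{\sigma^2}{m}.$$

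At step $k$ we have $h=\hat h/\beta^{(k-1)}$ and $bh=\hat h\,s^TB^{-1}s$. The scaling factor is described by

$$\psi=\frac\xi h\in[1-\tau,1+\tau],\qquad \chi=\frac{1-\psi}{\tau^2},\qquad\theta=1-\chi .$$

Notice that $|\chi|\le1/\tau$. If $\tau=0$ then $\bar g=0$, $H^+=hH$ and $B^+=B$. This case does not occur in our examples.

**Lemma 2.1**

Let $\tau>0$ and $S=B-gg^T/m$. A step of (1.1), (1.2) with line search error $\rho$ gives

$$B^+=S+\frac\theta m\,\bar g\bar g^T+\beta ss^T,\qquad g^+=\bar g+\rho\sigma s,\qquad \beta=\beta^{(k)}=\psi\hat h.\tag{2.1}$$

Moreover $Ss=0$ and $B^+s=\beta s$. On $s^\perp$ the matrix $S$ is positive definite, and

$$\bar g^TS^{-1}\bar g=\frac{m\tau^2}{1-\tau^2}.\tag{2.2}$$

**Proof**

Formula (1.1) is the ordinary Broyden update of $\xi H$. Its inverse is the dual Broyden update of $H^{-1}/\xi$ with parameter $(1-\phi)/(1+\phi(bh-1))$ (see Fletcher, 1987). Under (1.2) this parameter equals $\theta$. By homogeneity we may put $\delta=\gamma=s$, and multiplication by $\beta^{(k)}$ gives

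$$B^+=B-\frac{Bss^TB}{\hat h}+\theta\hat h\Big(s-\frac{Bs}{\hat h}\Big)\Big(s-\frac{Bs}{\hat h}\Big)^T+\beta ss^T .$$

Since $Bs/\hat h=g/\sigma$, this is (2.1). On $s^\perp$, $S$ is the Schur complement of $\hat h$ in $B$. Block inversion gives $s^TB^{-1}s=1/\hat h+\bar g^TS^{-1}\bar g/\sigma^2$, which is (2.2). $\square$

The following consequence is essentially the eigenvalue theorem of Oren and Luenberger (1974).

**Corollary 2.1**

If (1.2) is used on (1.3) with $\phi\in[0,1]$ and $|\rho|\le u$ at every step, then

$$f(x^{(k+1)})\le\Big(1-\frac{1-u^2}{K(B^{(0)})}\Big)f(x^{(k)}).$$

**Proof**

Here $\theta\in[0,1]$ and $1/s^TB^{-1}s\le\beta\le\hat h$. On $s^\perp$ the matrix $B^+$ lies between $S$, which is the inverse of the compression of $B^{-1}$, and $S+\bar g\bar g^T/m$, which is the compression of $B$. Thus the eigenvalues of $B^+$ lie between the extreme eigenvalues of $B$. The result follows from $\sigma^2=\hat hm\ge\|g\|^2/K(B)$ and

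$$\|g^+\|^2=\|g\|^2-(1-\rho^2)\sigma^2.\qquad\square\tag{2.3}$$

Going forwards, $\tau$ is determined by the state. Going backwards it can be chosen freely.

**Lemma 2.2**

Let $B^+>0$ have a unit eigenvector $s$ with eigenvalue $\beta$, and suppose that $\bar g=g^+-(s^Tg^+)s\ne0$. Given $\tau\in(0,1)$ and $\psi\in[1-\tau,1+\tau]$, define

$$m=\frac{\psi}{\tau^2}\,\bar g^T(B^+)^{-1}\bar g,\qquad \sigma=\sqrt{\frac{m\beta}{\psi}},\qquad g=\bar g+\sigma s,\qquad \rho=\frac{s^Tg^+}{\sigma},$$

$$S=B^+-\beta ss^T-\frac\theta m\,\bar g\bar g^T,\qquad B=S+\frac{gg^T}{m}.$$

Then $B>0$, the state $(B,g)$ has these values of $s,\sigma,m,\tau$, and (2.1) takes it to $(B^+,g^+)$.

**Proof**

Since $1-\theta\tau^2/\psi=(1-\tau^2)/\psi>0$, the matrix $S$ is positive definite on $s^\perp$, and the Sherman–Morrison formula gives (2.2). Also $Ss=0$, so $B>0$ and $Bs=(\sigma/m)g$. Hence $s$, $\sigma$ and $m$ are those of $(B,g)$, and by (2.2) so is $\tau$. Now (2.1) holds by construction. $\square$

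We call this construction a *reverse step*.

## 3. Steps with Widely Separated Eigenvalues

Let $B$ have eigenvalues $\mu_1>\dots>\mu_n$, and let $g_j$ be the component of $g$ along the $j$-th unit eigenvector. Put

$$w_j=\frac{g_j^2}{\mu_j},\qquad p_l=\frac{w_1+\dots+w_l}{m},\qquad \Delta_l=\mu_1\cdots\mu_l .$$

The *weights* $w_j$ sum to $m$, and we call $p=(p_1,\dots,p_n)$ the *profile* of the state. When $g_1\ne0$ we also put

$$z=\Big(\frac{w_1}{m},\ \frac{\mu_2m}{\mu_1w_1},\ \frac{\mu_3}{\mu_2},\ \dots,\ \frac{\mu_n}{\mu_{n-1}}\Big).\tag{3.1}$$

If $z\to0$ then every ratio $\mu_{l+1}/\mu_l$ tends to zero. The first eigenvector then carries almost all of $\|g\|^2$ but almost none of $m$. We shall keep it in this position for ever.

The limit of a step as $z\to0$ is described as follows. A *move of type $i$*, where $2\le i\le n$, consists of numbers $\tau\in(0,1)$, $\psi\in[1-\tau,1+\tau]$, $\rho\ge0$ and

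$$0=q_1\le q_2\le\dots\le q_n=\tau^2/\psi,\qquad q_{i-1}=q_i .$$

Its *weight multiplier* is $\lambda=(\tau^2+\rho^2)/\psi$. Its initial profile $p$, final profile $p^+$ and *eigenvalue multipliers* $\nu_1,\dots,\nu_n$ are defined by

$$\begin{aligned}
&p_l=\frac{q_l}{1+\chi q_l},&&\lambda p_l^+=q_l,&&\nu_1\cdots\nu_l=\frac1{1+\chi q_l}&&(l<i),\\
&p_l=1,&&\lambda p_l^+=q_l+\frac{\rho^2}{\psi},&&\nu_1\cdots\nu_l=\frac{\psi}{1-\theta q_l}&&(l\ge i).
\end{aligned}\tag{3.2}$$

The denominators are positive because, for $0\le q\le\tau^2/\psi$,

$$1+\chi q\ \text{ lies between }1\text{ and }\frac1\psi,\qquad 1-\theta q\ \text{ lies between }1\text{ and }\frac{1-\tau^2}{\psi}.\tag{3.3}$$

We write $A\sim A'$ if $A/A'\to1$, and $A\asymp A'$ if this ratio stays between positive constants.

**Lemma 3.1**

Fix a move of type $i$. Apply to $(B^+,g^+)$ the reverse step with $\beta=\mu_i^+$ and with the $\tau$ and $\psi$ of the move.

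(a) As $\max_l\mu^+_{l+1}/\mu^+_l\to0$ we have $\mu_l\asymp\mu_l^+$ for every $l$, and $p_i\to1$. Both statements are uniform over all $g^+$ with $\bar g\neq0$.

(b) Suppose that $z^+\to0$ and that the profile of $(B^+,g^+)$ tends to the final profile of the move. Then the profile of $(B,g)$ tends to its initial profile, the absolute line search error tends to its $\rho$, and

$$\mu_l^+/\mu_l\to\nu_l,\qquad m^+/m\to\lambda,\qquad w_1^+/w_1\to1 .$$

In particular $z\to0$.

**Proof**

Define polynomials in $t$ by

$$D=\det(I+tB),\qquad Q=\frac tm\,g^T\operatorname{adj}(I+tB)\,g .$$

With $\mu_J=\prod_{j\in J}\mu_j$, their coefficients are

$$D_l=\sum_{|J|=l}\mu_J,\qquad Q_l=\sum_{|J|=l}\mu_J\sum_{j\in J}\frac{w_j}{m}.\tag{3.4}$$

Always $D_l\asymp\Delta_l$. If the ratios $\mu_{l+1}/\mu_l$ tend to zero, the set $J=\{1,\dots,l\}$ dominates, so $D_l\sim\Delta_l$ and $Q_l/D_l=p_l+o(1)$.

Let $E$ and $F$ be the corresponding polynomials for the restriction of $B^+$ to $s^\perp$ and the vector $\bar g$, with the same divisor $m$. Their coefficients are given by (3.4) with $\mu^+,w^+$ and $i\notin J$. Hence $E_n=F_n=0$, and $0\le F_l/E_l\le\tau^2/\psi$ for $l<n$.

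For a matrix $X$ and a vector $y$ we have $\det(X+cyy^T)=\det X+c\,y^T\operatorname{adj}(X)y$. It follows that $y^T\operatorname{adj}(X+cyy^T)y$ does not depend on $c$. Applying these facts to the two rank one changes in Lemma 2.2 gives $\det(I+tS)=E-\theta F$, and then

$$Q=F+\hat ht(E-\theta F),\qquad D=E-\theta F+Q,$$

where $\hat h=\mu_i^+/\psi$. Thus

$$D_l=(E_l+\chi F_l)+\hat h(E_{l-1}-\theta F_{l-1}),\qquad Q_l=F_l+\hat h(E_{l-1}-\theta F_{l-1}).\tag{3.5}$$

By (3.3) the two terms of $D_l$ are of the exact orders $E_l$ and $\mu_i^+E_{l-1}$. If $l<i$, then $E_l\sim\Delta_l^+$ and the second term is negligible. If $l\ge i$, then $\mu_i^+E_{l-1}\sim\Delta_l^+$, while $E_l$ and $F_l$ are negligible. Therefore $\Delta_l\asymp\Delta_l^+$ for all $l$, and $Q_l/D_l\to1$ for $l\ge i$. The constants depend only on $n,\tau,\psi$, which proves (a).

Under the assumptions of (b), Lemma 2.2 gives

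$$\frac{m}{m^+}=\frac{\psi}{\tau^2}\Big(1-\frac{w_i^+}{m^+}\Big)\to\frac1\lambda,$$

and the squared line search error is $\psi w_i^+/m\to\rho^2$. Also $F_l/E_l\to q_l$ for $l<i$, and $F_{l-1}/E_{l-1}\to q_l$ for $l\ge i$. Substitution in (3.5) gives the initial profile and the multipliers in (3.2).

Finally, $\|g^+\|^2-\mu_1^+w_1^+$, $\|g\|^2-\mu_1w_1$ and $\sigma^2=\hat hm$ are all $O(\mu_2^+m^+)$, which is $o(\mu_1^+w_1^+)$. By (2.3), $\mu_1w_1\sim\mu_1^+w_1^+$. Since $\nu_1=1$, we obtain $w_1\sim w_1^+$. $\square$

We now specify how $\xi$ is chosen. A *rule* is a pair of functions with

$$1-\tau\le\psi_-(\tau)\le\psi_+(\tau)\le1+\tau.$$

It selects the $\xi$ in $[h\psi_-(\tau),h\psi_+(\tau)]$ that is nearest to 1, and takes $\phi$ from (1.2). Thus [LCHANG] is the rule $\psi_\pm=1\pm\tau$.

A *cycle* for a rule is a finite sequence of moves with the following properties.

1. The first move starts from the profile $(0,1,\dots,1)$, each later move starts from the final profile of its predecessor, and the last move ends at $(0,1,\dots,1)$.
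2. Regard the last move as the predecessor of the first. Each move differs in type from its predecessor. It has $\psi=\psi_-(\tau)$ if its type is the smaller of the two, and $\psi=\psi_+(\tau)$ otherwise.

The first move necessarily has type 2. The multipliers $\lambda,\nu_l$ of a cycle are the products of those of its moves.

**Theorem 3.1**

Suppose that a rule has a cycle in dimension $n$ in which every $\rho$ is less than $u$ and

$$\lambda>1,\qquad \lambda\nu_2<1,\qquad \nu_2>\nu_3>\dots>\nu_n .\tag{3.6}$$

Then the rule fails at accuracy $u$ in every dimension at least $n$. The failing run can be chosen so that $\min\{b,h\}<0.1$ at every step.

**Proof**

Put $y=(w_3/m,\dots,w_n/m)$. The pair $(z,y)$ determines a state up to an orthogonal transformation and separate positive scalings of $B$ and $g$. For given $\psi$ and $\rho$, the step (2.1) commutes with these operations.

Start from a state with $(z,y)$ small, and perform the reverse steps of the cycle from last to first. By Lemma 3.1(b) they are all defined, and the eigenvalues remain simple. They give a continuous map

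$$(z,y)\mapsto\big(z/\pi(z,y),\ Y(z,y)\big),\tag{3.7}$$

where products and quotients of vectors are componentwise. As $(z,y)\to0$,

$$\pi(z,y)\to(1/\lambda,\ \lambda\nu_2,\ \nu_3/\nu_2,\ \dots,\ \nu_n/\nu_{n-1}).$$

By (3.6) we can choose $r>0$ and $0<\pi_1<\pi_2<1$ such that the following hold on $(0,r]^n\times[0,r]^{n-2}$:

- $\pi(z,y)\in[\pi_1,\pi_2]^n$;
- all the line search errors are at most $u$ in absolute value;
- the vectors (3.1) of all the intermediate states are within constant factors of $z$.

The last reverse step has type 2. Lemma 3.1(a) therefore shows that $Y(z,y)\to0$ as $z\to0$, uniformly for $y\in[0,r]^{n-2}$. Hence, for all sufficiently small $r'\le r$, $Y$ maps $(0,r']^n\times[0,r]^{n-2}$ into $[0,r]^{n-2}$.

Consider all sequences $(\pi^j,y^j)_{j\ge1}$ in $[\pi_1,\pi_2]^n\times[0,r]^{n-2}$. They form a compact convex set in the product topology. Put $z^j=r'\pi^1\cdots\pi^j$, and map the sequence to

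$$\big(\pi(z^j,y^j),\ Y(z^{j+1},y^{j+1})\big)_{j\ge1}.$$

This is a continuous map of the set into itself, so it has a fixed point by the Schauder–Tychonoff theorem. At the fixed point, (3.7) takes $(z^{j+1},y^{j+1})$ to $(z^j,y^j)$ for every $j$. By Lemma 2.2 we obtain an infinite forward sequence of steps (2.1), with errors at most $u$, that repeats the values $i,\tau,\psi$ of the cycle. During the $j$-th repetition, $z=O(r'\pi_2^{\,j})$.

We check that the rule selects these steps. Scale $B^{(0)}$ so that the eigenvalue indexed by the type of the last move equals 1, and put $H^{(0)}=(B^{(0)})^{-1}$. At a step of type $i$ whose predecessor has type $i'$, we then have $\beta^{(k-1)}=\mu_{i'}$ and $\hat h\asymp\mu_i$. Thus

$$h\asymp\frac{\mu_i}{\mu_{i'}},\qquad b=\frac{1}{h(1-\tau^2)}.$$

Only finitely many values of $\tau$ occur. For small $r'$, therefore, $h\psi_-(\tau)>1$ and $b<0.1$ when $i<i'$, while $h\psi_+(\tau)<1$ and $h<0.1$ when $i>i'$. In each case the rule selects the prescribed end point.

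During the $j$-th repetition,

$$\frac{\sigma^2}{\|g\|^2}=O\Big(\frac{\mu_2m}{\mu_1w_1}\Big)=O(r'\pi_2^{\,j}).$$

Since $\|\delta\|\le2\sigma$ and $\|g\|$ decreases, the total length of all the steps is $O(\sqrt{r'})\|x^{(0)}\|$. Thus the iterates converge, and $f(\bar x)\ge(1-\varepsilon)f(x^{(0)})$ if $r'$ is small enough.

For a higher dimension, append zero coordinates to $x^{(0)}$ and an identity block to $H^{(0)}$. $\square$

## 4. Failure of Convergence

It remains to find cycles. We first record some consequences of (3.2).

A move of type $i$ can start from any profile with $p_1=0$, $p_{i-1}\le\tau^2$ and $p_i=1$, except that $i=n$ requires $p_{n-1}=\tau^2$. For $l<i$ we have

$$q_l=\frac{p_l}{1-\chi p_l},\qquad \nu_1\cdots\nu_l=1-\chi p_l,\qquad\text{and also}\qquad \nu_i=\frac{\psi}{1-p_{i-1}}.\tag{4.1}$$

For a move of type $n$ with $\rho=0$, and $l<n$,

$$p_l^+=\frac{\psi p_l}{p_{n-1}(1-\chi p_l)},\qquad |\chi p_l|\le\sqrt{p_l},\qquad \nu_n=\frac{\psi}{1-\tau^2}\le\frac1{1-\tau}.\tag{4.2}$$

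Finally, $\lambda\nu_2p_2^+$ equals $p_2$ if $i>2$, and $\rho^2p_2$ if $i=2$. For a cycle in which $p_2$ stays positive, it follows that

$$\lambda\nu_2=\prod_{\text{moves of type }2}\rho^2 .\tag{4.3}$$

**Theorem 4.1**

Let a rule satisfy $\psi_-\le1\le\psi_+$ and

$$\liminf_{\tau\to1}\frac{\psi_-(\tau)}{1-\tau^2}<1.\tag{4.4}$$

Then it fails at every accuracy $u$ in every dimension $n\ge4$. In particular this holds for [LCHANG]. It also holds for [MDAV].

**Proof**

Take $n=4$ and write a profile as $(p_2,p_3)$. In moves of type 2 we take $q_3=q_4$, and in moves of type 4 we take $\rho=0$. Formula (3.2) then gives the following table, in which $q=r/(1-\chi r)$.

| Type | From | To | $\nu_2$ | $\nu_3$ | $\nu_4$ |
|---|---|---|---|---|---|
| 2 | $(1,1)$ | $\big(\frac{\rho^2}{\tau^2+\rho^2},1\big)$ | $\psi$ | $\frac{\psi}{1-\tau^2}$ | $1$ |
| 3 | $(r,1)$, $r\le\tau^2$ | $\big(\frac{\psi q}{\tau^2+\rho^2},\frac{\psi q+\rho^2}{\tau^2+\rho^2}\big)$ | $1-\chi r$ | $\frac{\psi}{1-r}$ | $\frac{\psi(1-r)}{(1-\tau^2)(1-\chi r)}$ |
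| 4 | $(r,\tau^2)$ | $\big(\frac{\psi q}{\tau^2},1\big)$ | $1-\chi r$ | $\frac{\psi}{1-\chi r}$ | $\frac{\psi}{1-\tau^2}$ |

Choose $c<1$ greater than the left side of (4.4). Choose $\omega$ with $0<\omega<u$, $\omega\le0.1$ and

$$\bar c=\frac{c}{(1-2\omega)^2}<1 .$$

Then choose $\tau_*$ such that $\psi_*=\psi_-(\tau_*)$ satisfies

$$\tau_*^2\ge\tfrac12,\qquad \psi_*\le c(1-\tau_*^2),\qquad \psi_*\le\omega^8/8 .$$

The cycle has two parts. The first lowers $\mu_4$ many times, at the cost of lowering $\mu_3$ even more. The second raises $\mu_3$ again in two moves.

*First part.* Make a move of type 2 with $(\tau,\psi,\rho)=(\tau_*,\psi_*,\omega^3)$. Then make pairs of moves numbered $j=0,\dots,N$, where $N\ge1$ is chosen later. Pair $j$ consists of:

- a move of type 3 with $\tau=\tau_*$, where $\psi=\psi_+(\tau_*)$ if $j=0$ and $\psi=\psi_*$ otherwise, and where $\rho=\omega$ if $j<N$ and $\rho=0$ if $j=N$;
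- a move of type 4 with $\tau^2=p_3$ and $\psi=\psi_+(\tau)$.

Let $(r_j,1)$ be the profile before pair $j$, so that $0<r_0\le2\omega^6$. Suppose that $0<r_j\le\omega^2$, and let $\psi_j$ be the $\psi$ of the type 3 move in this pair. That move has $|\chi|\le2$, so $q\le2r_j$. Its final profile satisfies

$$0<p_2\le4\psi_jr_j,\qquad p_3\le2(2\psi_jr_j+\omega^2)\le4\omega^2,\tag{4.5}$$

and $p_2/p_3\le2\psi_jr_j/\omega^2$ if $j<N$. The type 4 move therefore has $\tau\le2\omega$. It also has $\chi\le0$ and $\psi\le2$, so

$$0<r_{j+1}\le4\psi_jr_j/\omega^2\qquad(j<N).$$

By induction, $r_1\le16\omega^4\le\omega^2$ and $r_{j+1}\le r_j/2$ for $1\le j<N$. Thus all the moves are defined, and $\sum_{j\le N}r_j\le\omega^2$. In the last pair the type 3 move gives $p_2=p_3$, so the type 4 move ends at $(1,1)$.

The moves in the pairs multiply $\mu_2$ by factors $1-\chi p_2$. By (4.2) and (4.5),

$$\sum|\chi p_2|\le2\sum_jr_j+\sum_j\sqrt{4\psi_jr_j}\le2\omega^2+4\omega^3+3\omega^5<\tfrac12 .$$

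The product of these factors therefore lies in $[\frac12,2]$. Each pair with $j\ge1$ multiplies $\mu_3$ by at most $2\psi_*/(1-r_j)\le\frac12$. It multiplies $\mu_4$ by at most

$$\frac{c}{1-2r_j}\cdot\frac1{1-2\omega}\le\bar c .$$

Hence the multipliers of the first part satisfy

$$\psi_*/2\le\nu_2'\le2\psi_*,\qquad \nu_3'\le C2^{-N},\qquad \nu_4'\le C\bar c^{\,N},\tag{4.6}$$

with $C$ independent of $N$.

*Second part.* Let $0<t\le\frac12$. Make a move of type 2 with $(\tau,\psi,\rho)=(t,\psi_-(t),\omega)$, which gives $p_2=\omega^2/(t^2+\omega^2)$. Follow it by a move of type 3 with $\tau^2=p_2$, $\psi=\psi_+(\tau)$ and $\rho=0$. This returns the profile to $(1,1)$.

Let $P\in[\frac12,2]$ be the product of these two values of $\psi$. By the table, the multipliers of $\mu_2,\mu_3,\mu_4$ in the second part are

$$P,\qquad P\,R(t),\qquad 1,\qquad\text{where}\quad R(t)=\frac{1+\omega^2/t^2}{1-t^2}.$$

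The types in the two parts are $2,3,4,3,4,\dots,3,4,2,3$, and every move uses the end point required in the definition of a cycle.

The function $R$ is continuous and tends to infinity as $t\to0$. By (4.6), for all large $N$ we can choose $t$ so that $R(t)=\nu_2'/(2\nu_3')$. The whole cycle then has

$$\psi_*/4\le\nu_2\le4\psi_*,\qquad \nu_3=\nu_2/2,\qquad \nu_4\le C\bar c^{\,N}.$$

Thus $\nu_2>\nu_3>\nu_4$ for large $N$. By (4.3), $\lambda\nu_2=\omega^8<1$, and so $\lambda\ge\omega^8/(4\psi_*)\ge2$. This proves (3.6), and Theorem 3.1 applies.

For [LCHANG] the limit in (4.4) is $\frac12$. Since $\min\{b,h\}<0.1$ throughout the run, [MDAV] generates the same iterates. $\square$

**Corollary 4.1**

Fix $\Phi\ge0$, $n\ge4$ and $u$. Among the updates (1.2) with $0\le\phi\le\Phi$, choose at each step the one with $\xi$ nearest to 1. This method converges to the minimizer for all functions (1.3), all starting data and all errors $|\rho^{(k)}|\le u$ iff $\Phi\le1$.

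**Proof**

For $\Phi\le1$ use Corollary 2.1. For $\Phi>1$ the rule is

$$\psi_+=1,\qquad \psi_-=\max\Big\{1-\tau,\ \frac{1-\tau^2}{1+(\Phi-1)\tau^2}\Big\},$$

and the limit in (4.4) is $\max\{\frac12,1/\Phi\}<1$. $\square$

**Note 4.1** In the failing run $\tau$ is periodic. The condition numbers $(1+\tau)/(1-\tau)$ of the individual updates are therefore bounded as well as optimal, while $K(H^{(k)})$ grows geometrically. Trying the unit step first does not prevent the failure. The exact step length is $h$, which is always very large or very small, so for small $r'$ the unit step always violates given strong Wolfe conditions.

The assumption $\psi_+\ge1$ allowed us to raise $\mu_3$. It can be dropped if more variables are used.

**Theorem 4.2**

Let a rule have $\psi_-$ continuous and $\limsup_{\tau\to1}\psi_-(\tau)/(1-\tau^2)<1$. There is a constant $C$, depending only on the rule, such that it fails at accuracy $u$ in every dimension $n\ge C\log(2/u)$.

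**Proof**

Choose $c<1$ greater than the upper limit. Let $\omega$ be a small fixed multiple of $u$ such that $\omega<u$, $\omega\le0.1$ and $\bar c=c/(1-2\omega)^2<1$. We also require that $\psi_-(\tau)\le c(1-\tau^2)$ whenever $1-\tau\le\omega^6$. By continuity $\psi_-$ takes every value in $(0,\omega^6]$, and it does so only where $1-\tau\le\omega^6$.

For $i=2,\dots,n-1$ in turn, make the following two moves:

- a move of type $i$ with $\psi_i=\psi_-(\tau_i)\le\omega^6$ and $q_l=\omega^2q_n$ for $i<l<n$, where $\rho=\omega^2$ if $i=2$ and $\rho=0$ otherwise;
- a move of type $n$ with $\tau^2=p_{n-1}$, $\psi=\psi_+(\tau)$ and $\rho=0$.

Take $\psi_2=\omega^6$. The other $\psi_i$ are chosen below.

Before the move of type $i\ge3$ the profile has $p_2=\dots=p_{i-1}=r_i>0$ and $p_i=1$. After the move of type 2 we have $p_2\le2\omega^4$. If $r_i\le3\omega^2$, the move of type $i\ge3$ has $q_i\le2r_i\le\omega^2q_n$ and gives $p_2\le4\omega^6r_i$.

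Each move of type $n$ has $\tau\le2\omega$, and all but the last have $\tau\ge\omega$. By (4.2), $r_{i+1}\le\frac32p_2/\omega^2$ for $i<n-1$. Inductively $r_3\le3\omega^2$ and $r_{i+1}\le r_i/2$, so all the moves are defined. The last move starts with $p_2=p_{n-1}$ and ends at $(0,1,\dots,1)$. We therefore have a cycle.

As before, $\sum|\chi p_2|<\frac12$ over the moves after the first, so $\omega^6/2\le\nu_2\le2\omega^6$. By (4.3), $\lambda\nu_2=\omega^4$, and hence $\lambda>1$.

In a move of type $i<n$ we have $1/c\le1-\theta q_n\le2$, and so $1\le1-\theta q_l\le1+\omega^2$ for $l<n$. It follows from (3.2) and (4.2) that

$$\nu_n\le\Big(\frac{c(1+\omega^2)}{1-2\omega}\Big)^{n-2}\le\bar c^{\,n-2}.$$

For $3\le i\le n-1$, only three moves change $\mu_i$. The move of type $i-1$ contributes a factor in $[(1+\omega^2)^{-1},1]$, the next move a factor in $[\frac23,\frac32]$, and the move of type $i$ the factor $\psi_i/(1-r_i)$. Thus $\nu_i=P_i\psi_i$, where $P_i\in[\frac12,2]$ depends only on earlier choices. We may therefore choose the $\psi_i\le\omega^6$ successively so that

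$$\nu_i=\frac{\omega^6}{4}\Big(2-\frac in\Big).$$

Now (3.6) holds as soon as $\bar c^{\,n-2}\le\omega^6/4$, and Theorem 3.1 applies. $\square$

Theorem 4.2 covers the scaled symmetric rank one update with $\xi=h(1-\tau)$ at every step. It also settles the case of constant $\phi$, for which (1.2) can be satisfied for all $\tau$ exactly when $0\le\phi\le2$.

**Corollary 4.2**

Fix $u$ and $\phi\in[0,2]$, and let $\xi=h/(1+\phi(bh-1))$. This method converges to the minimizer in all dimensions, for all functions (1.3), all starting data and all errors $|\rho^{(k)}|\le u$ iff $\phi\le1$.

**Proof**

For $\phi\le1$ use Corollary 2.1. For $\phi>1$ we have $\psi_-(\tau)/(1-\tau^2)\to1/\phi$, so Theorem 4.2 applies. $\square$

## 5. Loss of Quadratic Termination

We now allow any choice of $\xi$ in (1.2), including the convergent choices of Corollary 2.1 and choices that depend on the whole history. We also require the line search errors to be smaller than a prescribed power of the reciprocal condition number.

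The construction keeps $\tau$ small, so that (1.2) leaves almost no freedom in $\xi$. In this section the eigenvalues are not numbered in order of size.

**Lemma 5.1**

Consider a sequence of states of a fixed dimension at least 2, with positive weights. Suppose that $|\mu_j-\mu_l|\ge c\max\{\mu_j,\mu_l\}$ for $j\ne l$ and a constant $c>0$, and that for some fixed $i$

$$w_j(1-\mu_i/\mu_j)^2=o(w_i)\qquad(j\ne i).\tag{5.1}$$

Then, for any choices of $\xi$ in (1.2), the eigenvalues of $B^+$ can be numbered so that

$$\mu_j^+\sim\mu_j\ \text{ for all } j,\qquad w_j^+\sim w_j(1-\mu_i/\mu_j)^2\ \text{ for } j\ne i,\qquad w_i^+=(1+o(1))\rho^2w_i .$$

**Proof**

By the separation assumption, (5.1) says that $w_j\max\{1,\mu_i/\mu_j\}^2=o(w_i)$. Hence $m\sim w_i$ and

$$\hat h=\frac{\sum w_l}{\sum w_l/\mu_l}\sim\mu_i,\qquad s^TB^{-1}s=\frac{\sum w_l/\mu_l^2}{\sum w_l/\mu_l}\sim\frac1{\mu_i}.$$

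So $\tau\to0$ and $\psi\to1$. The eigenvector $s$ of $B^+$ has eigenvalue $\psi\hat h\sim\mu_i$ and weight $\rho^2m/\psi$. This proves the assertions for the index $i$.

For the other indices we treat the two rank one changes in (2.1) separately, using the secular equation (see Wilkinson, 1965). For $\zeta\ne0$ different from every $\mu_l$, the vector $y=(B-\zeta I)^{-1}g$ is an eigenvector of $S$ with eigenvalue $\zeta$ iff

$$\sum_l\frac{w_l}{\mu_l-\zeta}=0.\tag{5.2}$$

In that case

$$\bar g^Ty=g^Ty=m,\qquad \|y\|^2=\zeta\sum_l\frac{w_l}{(\mu_l-\zeta)^2}.\tag{5.3}$$

Fix $j\ne i$ and let $|\zeta-\mu_j|\le c\mu_j/2$. For $l\ne i,j$ we have $|\mu_i-\zeta|/|\mu_l-\zeta|=O(\max\{1,\mu_i/\mu_l\})$. Thus term $l$ is negligible compared with term $i$ in both sums, and (5.2) becomes

$$\zeta-\mu_j=(1+o(1))(\mu_i-\zeta)\,w_j/w_i .$$

The right side is nonzero and is uniformly $o(\mu_j)$. The intermediate value theorem therefore gives a root $\zeta_j\sim\mu_j$. At this root, term $j$ dominates the sum in (5.3), since the ratio of term $i$ to term $j$ is asymptotic to $w_j/w_i$. The component $v_j$ of $\bar g$ along the corresponding unit eigenvector satisfies

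$$\frac{v_j^2}{\zeta_j}=\frac{m^2}{\zeta_j\|y\|^2}\sim w_j(1-\mu_i/\mu_j)^2.\tag{5.4}$$

On $s^\perp$ we have $B^+=S+\alpha\bar g\bar g^T$, with $\alpha=\theta/m$. By (2.2),

$$\eta=\alpha\sum_l\frac{v_l^2}{\zeta_l}=\frac{\psi}{1-\tau^2}-1\to0 .$$

Hence $(1-|\eta|)S\le B^+\le(1+|\eta|)S$ on $s^\perp$, and $\mu_j^+\sim\zeta_j$.

If $\alpha=0$ the proof is complete. Otherwise the eigenvector for $\mu_j^+$ is $y=(S-\mu_j^+I)^{-1}\bar g$, with $1+\alpha\bar g^Ty=0$. By separation, the terms $l\ne j$ contribute $O(|\eta|)$ to $\alpha\bar g^Ty$ and $O(\eta^2)$ to $\alpha^2v_j^2\|y\|^2$. Thus

$$\frac{\alpha v_j^2}{\mu_j^+-\zeta_j}\to1,\qquad \alpha^2v_j^2\|y\|^2\to1 .$$

The squared component of $g^+$ along $y/\|y\|$ is $1/(\alpha^2\|y\|^2)\sim v_j^2$. The result follows from (5.4). $\square$

The next theorem uses geometrically spaced groups of eigenvalues. Musco, Musco and Sidford (2018) used such spectra to obtain a lower bound for stable polynomial approximation.

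**Theorem 5.1**

Let $a$ and $M$ be positive integers, $n\ge aM^2+1$, $N=aM(2^M-1)$ and $\varepsilon>0$. For every sufficiently large $\kappa$ there are a function (1.3) with $K(G)=\kappa$, a point $x^{(0)}\ne0$ and line search errors

$$0\le\rho^{(k)}\le\kappa^{-a},\qquad k=0,\dots,N-1,$$

such that, with $H^{(0)}=I$ and for every choice of the scaling factors in (1.2),

$$f(x^{(N)})\ge(1-\varepsilon)f(x^{(0)}).$$

**Proof**

As before we work with $G=I$, and it suffices to take $n=aM^2+1$. Put $q=aM$, $T=\kappa^{1/M}$ and $\omega=1/\log T$.

Let $B^{(0)}$ be diagonal with entries $\bar\mu_j$ as follows. For $r=0,\dots,M-1$, group $r$ consists of $q$ indices with entries $(1+l/q)T^r$, $l=0,\dots,q-1$. The last index has $\bar\mu_n=T^M$. These entries satisfy the separation assumption of Lemma 5.1, and $K(B^{(0)})=\kappa$.

Let $L_r$ be a list of the indices of group $r$, and form lists by concatenation:

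$$V_0=L_0,\qquad V_r=V_{r-1}L_rV_{r-1}.$$

Write $V_{M-1}=(i_0,\dots,i_{N-1})$ and put $i_N=n$. Between two consecutive occurrences of any index there is a complete list $L_r$ of a higher group.

If the first occurrence of $j$ at or after position $k$ is at position $k'$, define

$$W_j(k)=\omega^{2k'}\prod_{k\le l<k'}\big(1-\bar\mu_{i_l}/\bar\mu_j\big)^{-2}.$$

Choose $g^{(0)}$ with weights $W_j(0)$. For $k<N$ and $i=i_k$, put

$$\rho^{(k)}=\sqrt{W_i(k+1)/W_i(k)}$$

if $i$ occurs again, and $\rho^{(k)}=0$ otherwise. All the numbers $|1-\bar\mu_l/\bar\mu_j|$ with $l\ne j$ are bounded away from zero, and at least $q$ of those in $W_i(k+1)$ are of order $T$ or more. Therefore $\rho^{(k)}=O(\omega T^{-q})$, which is less than $\kappa^{-a}=T^{-q}$ for large $T$.

After the last occurrence of an index, the vector $s$ is an eigenvector of $B^+$ orthogonal to $g^+$. By (2.1) it remains so at all later steps, and we delete it from the state.

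Let $T\to\infty$, with arbitrary scaling factors in (1.2) for each $T$. We claim that, for $k\le N$, each remaining index satisfies

$$\mu_j^{(k)}\sim\bar\mu_j,\qquad w_j^{(k)}\sim W_j(k).\tag{5.5}$$

This holds for $k=0$. Suppose that it holds for some $k<N$, and put $i=i_k$. Then $W_i(k)=\omega^{2k}$, while for $j\ne i$

$$W_j(k)(1-\bar\mu_i/\bar\mu_j)^2=W_j(k+1)=O(\omega^{2k+2}).$$

Thus (5.1) holds, and Lemma 5.1 gives (5.5) for $k+1$.

Finally, $\|g^{(k)}\|^2=\sum_j\mu_j^{(k)}w_j^{(k)}$. By (5.5), the term $j=n$ is asymptotic to $T^M\omega^{2N}$ for every $k\le N$, and the other terms are $O(T^{M-1})$. Hence $f(x^{(N)})/f(x^{(0)})\to1$. Since the scaling factors were arbitrary for each $T$, the convergence is uniform over them. $\square$

Taking $M=\lfloor\sqrt{(n-1)/a}\rfloor$ for $n>a$ gives a delay of $2^{\Omega(\sqrt{n/a})}$ steps, on a problem that the same methods solve in at most $n$ steps with exact line searches.

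**Note 5.1** The errors in our examples are chosen adversarially and the Hessians are very ill conditioned, so the theorems do not predict the behaviour of a particular line search routine or of typical rounding errors. They do not cover Davidon's unscaled update, or those members of the family of Hu and Storey that have unequal column scalings. For $n=2$ the update (1.2) does not depend on $\xi$, so Corollary 2.1 gives convergence. Whether [LCHANG] can fail for $n=3$ remains open.
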